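\documentclass{amsart}

\usepackage{amsfonts,amssymb,amsmath}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\B}{\mathbb B}
\newcommand{\X}{\mathbb X}
\newcommand{\Hil}{\mathbb H}
\newcommand{\E}{\mathbf E}
\newcommand{\inff}{\underline{\alpha}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\clco}{\operatorname{cl\,conv}}
\newcommand{\ball}[2]{{\rm B}(#1,#2)}
\newcommand{\dist}[2]{{\rm dist}\left(#1,#2\right)}
\newcommand{\Argmin}[1]{{\rm Argmin}(#1)}
\newcommand{\Dem}{\mathcal D^{\vartriangle}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

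\begin{document}

\title[A sharp threshold for stable descent]{A sharp threshold for stable descent on nondegenerate quasidifferentiable functions in Hilbert spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Let $f$ be an $\ell$-Lipschitz quasidifferentiable function, bounded from below, whose Demyanov difference stays at distance at least $\tau>0$ from the origin outside the set of minimizers. By a theorem of Uderzo, $f$ has global weak sharp minimizers. We determine, in Hilbert spaces, for which ratios $\tau/\ell$ they can always be approached in a stable way. If $\tau/\ell>1/\sqrt2$, they are the minimizers of a Polyak--\L ojasiewicz function with Lipschitz gradient, and they are the range of a retraction that is H\"older on bounded sets. The constants do not depend on the dimension. At $\tau/\ell=1/\sqrt2$ there is a function on $\ell_2$ whose minimizers form a continuous retract, but for which no uniformly continuous map near a minimizer can both fix the minimizers and reduce the optimality gap by a constant factor. For no ratio below $1$ is a Lipschitz retraction guaranteed. In uniformly convex spaces, ratios close enough to $1$ give a retraction that is uniformly continuous on sublevel sets.
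\end{abstract}

\maketitle


\section{Introduction and motivations}

Let $f:X\longrightarrow\R$ be a function on a metric space with $\inff=\inf_X f>-\infty$, and let $\Argmin{f}$ be the solution set of the problem
$$
   \min_{x\in X}f(x). \leqno(\mathcal P)
$$
We write $d_A(x)$ or $\dist{x}{A}$ for the distance from $x$ to a set $A$, $\ball{x}{r}$ for a closed ball, and $[t]_+=\max\{t,0\}$. A {\em retraction} onto $A$ is a map from $X$ into $A$ that fixes each point of $A$. The function $f$ has {\em global weak sharp minimizers} if $S=\Argmin{f}$ is nonempty and $\sigma d_S\le f-\inff$ on $X$ for some $\sigma>0$ (see \cite{BurFer93,NgZhe03}).

Uderzo \cite[Theorem 4.1]{Uder13} carried the classical subdifferential test for this property from convex to quasidifferentiable (q.d.) functions on Banach spaces. The subdifferential is replaced by the Demyanov difference $\Dem f(x)$ of the quasidifferential, which is recalled in Section \ref{Sect3}. For Lipschitz functions his hypothesis has the following scale-free form.

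\begin{definition}\label{def:nondeg}
Let $\kappa\in(0,1]$. A function $f$ on a Banach space is {\em $\kappa$-nondegenerate} if it is bounded from below, q.d.\ at every point and, for some $\ell>0$, it is $\ell$-Lipschitz and satisfies
\begin{equation}\label{in:nondeg}
   \dist{0}{\Dem f(x)}\ge\kappa\ell,\quad\forall x\notin\Argmin{f}.
\end{equation}
\end{definition}

Weak sharp minimality is studied for the sake of convergent algorithms and of stability under perturbations. An error bound, however, only says that a solution lies nearby. It does not say that one can move towards it by a rule that tolerates small errors in the current point. The next definition is a weak form of that requirement.

\begin{definition}\label{def:stable}
A {\em stable descent map} for $f$ at $\bar x\in\Argmin{f}$ is a uniformly continuous map $T:\ball{\bar x}{\delta}\longrightarrow X$, with $\delta>0$, that fixes the minimizers in this ball and satisfies, for some $\vartheta\in[0,1)$,
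$$
   f(Tx)-\inff\le\vartheta\,(f(x)-\inff),\quad\forall x\in\ball{\bar x}{\delta}.
$$
\end{definition}

A retraction onto $\Argmin{f}$ that is uniformly continuous near $\bar x$ gives such a map, with $\vartheta=0$. Two familiar situations produce retractions of this kind. Here and below $\Hil$ is a real Hilbert space.

\begin{example}
If $f:\Hil\longrightarrow\R$ is continuous and convex and has minimizers, the metric projection onto $\Argmin{f}$ is a nonexpansive retraction. So in the convex case the size of $\kappa$ is irrelevant to stability.
\end{example}

\begin{example}\label{ex:PL}
Call $u:\Hil\longrightarrow[0,+\infty)$ a {\em smooth PL function} if its gradient is $M$-Lipschitz and the Polyak--\L ojasiewicz inequality $\|\nabla u\|^2\ge2mu$ holds, where $0<m\le M$. The ratio $M/m$ is its {\em condition number}. The gradient step $T=I-\nabla u/M$ is Lipschitz, and
$$
   u(Tx)\le(1-m/M)\,u(x),\qquad \|Tx-x\|^2\le2u(x)/M
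$$
(see \cite{Poly63}). Hence the iterates of $T$ converge, uniformly on bounded sets, to a retraction onto $\Argmin{u}$. This retraction is uniformly continuous on bounded sets.
\end{example}

This paper asks how much of this behaviour follows from condition (\ref{in:nondeg}). In Hilbert spaces the answer changes abruptly at $\kappa=1/\sqrt2$ (Theorem \ref{thm:main}).

Above that value, the nonsmooth problem $(\mathcal P)$ has the same solutions as a smooth PL problem with condition number $4/(2\kappa^2-1)^3$. There are also retractions onto the solution set that are H\"older on bounded sets, with any exponent below $2\kappa^2-1$. H\"older cannot be replaced by Lipschitz for any $\kappa<1$.

At $\kappa=1/\sqrt2$ all of this is lost. We construct a function on $\ell_2$ that has no stable descent map at any minimizer. Its directional derivatives are sublinear and its solution set is a continuous retract, so the obstruction is metric and not topological. It comes from semialgebraic examples in finite dimensions, for which no modulus of continuity works in all dimensions at once.

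The closest earlier results known to us concern continuous retractions. Michael \cite{Mich59} obtained them for paraconvex sets. Repov\v s and Semenov \cite{RepSem08} studied their dependence on the set, and Corollary \ref{cor:para} answers, for Hilbert spaces, the question left open in their paper. Sets whose distance function is nondegenerate are studied in Euclidean spaces through the $\mu$-reach \cite{ChCoLi09}. For Lipschitz and co-Lipschitz maps on finite-dimensional Alexandrov spaces, with both constants close to $1$, Rong and Xu \cite{RonXu12} built continuous neighbourhood retractions onto the fibres; see also \cite[Proposition 1.6 and Remark 1.7]{Xu12}. Maleva \cite{Male05} bounded the number of components of a planar level set in terms of the ratio of such constants. On the geometry of the minimizers of PL functions, see \cite{RebBou23}.

Section \ref{Sect2} derives an ascent property in metric spaces. Section \ref{Sect3} shows that (\ref{in:nondeg}) implies it, and prepares a regularization of the distance function. Section \ref{Sect4} contains the main results.


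\section{Descent and ascent in metric spaces}\label{Sect2}

The {\em strong slope} of $f$ at $x$ is
$$
   |\nabla f|(x)=\limsup_{y\to x}\frac{[f(x)-f(y)]_+}{d(x,y)},
$$
with the value $0$ at isolated points. A lower bound on the slope of $f$ gives weak sharp minimizers \cite[Theorem 2.4]{Uder13}. We shall also have a lower bound on the slope of $-f$, and this restricts the shape of the solution set.

\begin{proposition}\label{pro:metric}
Let $(X,d)$ be complete, let $f:X\longrightarrow\R$ be $\ell$-Lipschitz and bounded from below, and put $S=\Argmin{f}$. Suppose that $|\nabla f|\ge\tau$ and $|\nabla(-f)|\ge\tau$ on $X\backslash S$, where $\tau>0$. Then $S\ne\varnothing$ and
\begin{equation}\label{in:twosided}
   \tau d_S\le f-\inff\le\ell d_S.
\end{equation}
Moreover, for every $x\notin S$ and $r>0$,
\begin{equation}\label{in:ascent}
   \sup_{\ball{x}{r}}f\ge f(x)+\tau r
   \qquad\hbox{and}\qquad
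   \sup_{\ball{x}{r}}d_S\ge\frac{\tau}{\ell}\,\big(d_S(x)+r\big).
\end{equation}
\end{proposition}

\begin{proof}
Let $x\in X$ and $\sigma\in(0,\tau)$. Ekeland's principle gives $y$ with $f(y)+\sigma d(x,y)\le f(x)$ and $|\nabla f|(y)\le\sigma$. Then $y\in S$, and the left inequality in (\ref{in:twosided}) follows. The right one is the Lipschitz property.

Let $x\notin S$ and suppose that $\sup_{\ball{x}{r}}f<f(x)+\sigma r$ for some $\sigma\in(0,\tau)$. Ekeland's principle for $-f$ on $\ball{x}{r}$ gives a point $y$ of this ball with
$$
   f(y)\ge f(x)+\sigma d(x,y),\qquad
   f(z)\le f(y)+\sigma d(z,y),\quad\forall z\in\ball{x}{r}.
$$
The first inequality shows that $y\notin S$ and $d(x,y)<r$. The second then gives $|\nabla(-f)|(y)\le\sigma$, a contradiction. This proves the first part of (\ref{in:ascent}). The second part follows from it and (\ref{in:twosided}).
\end{proof}

For $\tau=\ell$, the ascent property of $d_S$ is the one used by Vlasov in the study of Chebyshev sets \cite{Vlas73}.

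\begin{remark}
The function $f(x)=[1+|x_2|-|x_1|]_+$ on the Euclidean plane satisfies the hypotheses with $\tau=1$ and $\ell=\sqrt2$, and its solution set is disconnected. This does not settle our question, because $0\in\Dem f(0)$, so that (\ref{in:nondeg}) fails at the saddle point. The counterexample in Section \ref{Sect4} has no stationary points outside its solution set.
\end{remark}


\section{Tools from nonsmooth and convex analysis}\label{Sect3}

\subsection{The symmetry of the Demyanov difference}

Let $\X$ be a real Banach space, with unit ball $\B$ and dual unit ball $\B^*$. A function $f$ is {\em q.d.\ at $x$} if the directional derivative $p=f'(x;\cdot)$ exists and is a difference of two continuous sublinear functions \cite{DemRub95}. As in \cite{Uder13}, $\Dem f(x)$ is the Clarke subdifferential of $p$ at $0$. Since $p$ is positively homogeneous, this is the weak$^*$ compact convex set with support function
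\begin{equation}\label{eq:support}
   v\longmapsto\sup_{w\in\X}\,[p(w+v)-p(w)].
\end{equation}
One has $\Dem(-f)(x)=-\Dem f(x)$. If $p$ is sublinear, then $\Dem f(x)=\partial p(0)$, and therefore
\begin{equation}\label{in:sublin}
   \dist{0}{\Dem f(x)}\ge-f'(x;v),\quad\forall v\in\B.
\end{equation}

\begin{lemma}\label{lem:sym}
If $f$ is q.d.\ at $x$, then both $|\nabla f|(x)$ and $|\nabla(-f)|(x)$ are at least $\dist{0}{\Dem f(x)}$.
\end{lemma}

\begin{proof}
Let $0<\sigma<\dist{0}{\Dem f(x)}$. Separating $\Dem f(x)$ from $\sigma\B^*$ in the weak$^*$ topology gives a unit vector $v$ at which (\ref{eq:support}) is less than $-\sigma$. The choices $w=0$ and $w=-v$ yield $p(v)<-\sigma$ and $p(-v)>\sigma$.
\end{proof}

The bound on $|\nabla f|$ is \cite[Lemma 3.6]{Uder13}. By Lemma \ref{lem:sym}, Proposition \ref{pro:metric} applies to every $\kappa$-nondegenerate function, with $\tau=\kappa\ell$.

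\subsection{A smooth envelope of the distance function}

Let $S\subseteq\Hil$ be nonempty and closed, and write $d=d_S$. Asplund's function \cite{Aspl69}
$$
   \varphi(x)=\tfrac12\big(\|x\|^2-d(x)^2\big)
   =\sup_{s\in S}\big(\ip{x}{s}-\tfrac12\|s\|^2\big)
$$
is continuous and convex. The next lemma is standard.

\begin{lemma}\label{lem:dist}
Let $x\notin S$ and $\epsilon>0$. Then $d$ is q.d.\ at $x$, and
$$
   \Dem d(x)=\frac{x-\partial\varphi(x)}{d(x)},\qquad
   \partial\varphi(x)\subseteq\clco\big(S\cap\ball{x}{d(x)+\epsilon}\big).
$$
\end{lemma}

\begin{proof}
The first two claims follow from $d'(x;v)=(\ip{x}{v}-\varphi'(x;v))/d(x)$. If $\|v\|=1$ and $0<t<\epsilon/2$, the supremum defining $\varphi(x+tv)$ can be restricted to $S_\epsilon=S\cap\ball{x}{d(x)+\epsilon}$. Hence $\varphi'(x;v)\le\sup_{s\in S_\epsilon}\ip{s}{v}$, and the inclusion follows by separation.
\end{proof}

For $\lambda\in(1,2]$ put $M=\lambda/(\lambda-1)$ and
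\begin{equation}\label{eq:envelope}
   u_\lambda(x)=\tfrac12\sup_{y\in\Hil}\big[d(y)^2-\lambda\|y-x\|^2\big].
\end{equation}
This is a Lasry--Lions regularization \cite{LasLio86} of the indicator function of $S$.

\begin{lemma}\label{lem:env}
The function $u=u_\lambda$ has an $M$-Lipschitz gradient and satisfies $d^2\le2u\le Md^2$. The map $T=I-\nabla u/M$ is $\lambda$-Lipschitz, and for every $x\in\Hil$
\begin{equation}\label{in:step}
   \|Tx-x\|\le d(x),\qquad d(Tx)^2\le\lambda d(x)^2-2(\lambda-1)u(x).
\end{equation}
\end{lemma}

\begin{proof}
The function $\psi=\varphi+\frac{\lambda-1}{2}\|\cdot\|^2$ is strongly convex, and $u(x)=\psi^*(\lambda x)-\frac\lambda2\|x\|^2$. So $u$ is Fr\'echet differentiable, the supremum in (\ref{eq:envelope}) is attained at a unique point $y=y(x)$, and
$$
   \nabla u(x)=\lambda(y-x)=y-Tx,\qquad
   Tx=\lambda x-(\lambda-1)y\in\partial\varphi(y).
$$
Let $\Delta$ denote increments between two values of $x$. Then $\lambda\Delta x=\Delta T+(\lambda-1)\Delta y$, and $\ip{\Delta T}{\Delta y}\ge0$ because $\partial\varphi$ is monotone. Thus
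$$
   \|\Delta T\|^2+(\lambda-1)^2\|\Delta y\|^2\le\lambda^2\|\Delta x\|^2,
   \qquad
   \|\Delta\nabla u\|^2\le\|\Delta T\|^2+\|\Delta y\|^2.
$$
As $\lambda-1\le1$, both Lipschitz bounds follow.

Taking $y=x$ in (\ref{eq:envelope}) gives $2u\ge d^2$. Also $2u(x)\le\sup_{r\ge0}[(d(x)+r)^2-\lambda r^2]=Md(x)^2$. Hence $\nabla u$ vanishes on $S$, so $\|\nabla u\|\le Md$. This is the first inequality in (\ref{in:step}). For the second, note that every $s\in S$ satisfies the identity
$$
   \|Tx-s\|^2=\lambda\|x-s\|^2-(\lambda-1)\big[\|y-s\|^2-\lambda\|y-x\|^2\big].
$$
The bracket is at least $2u(x)$. Take the infimum over $s$.
\end{proof}

Lemma \ref{lem:env} holds for every closed set. It becomes useful when the bound $2u\ge d^2$ can be improved by a constant factor.

\begin{lemma}\label{lem:gain}
Suppose that $2u_\lambda\ge\theta d^2$ on $\Hil$ for some $\theta>1$. Let $c\in(0,1)$ satisfy $c^2\ge\lambda-(\lambda-1)\theta$, and put $\beta=\log c/\log(c/\lambda)$. Then:

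(i) $\|\nabla u_\lambda\|^2\ge2mu_\lambda$, with $m=\lambda^2(\theta-1)^2/(4\theta)$;

(ii) the iterates $T^k$ converge to a retraction $R$ onto $S$, and
$$
   \|Rx-T^kx\|\le\frac{c^k}{1-c}\,d(x),\quad\forall k\ge0;
$$

(iii) for all $x,x'\in\Hil$, with $D=\max\{d(x),d(x'),\|x-x'\|\}$,
$$
   \|Rx-Rx'\|\le\frac{3}{c(1-c)}\,\|x-x'\|^\beta D^{1-\beta}.
$$
\end{lemma}

\begin{proof}
(i) Write $u=u_\lambda(x)$ and $r=\|y(x)-x\|=\|\nabla u_\lambda(x)\|/\lambda$. Then
$$
   2u\le(d(x)+r)^2-\lambda r^2\le d(x)^2+2r\,d(x)\le\frac{2u}{\theta}+2r\sqrt{\frac{2u}{\theta}}.
$$
This gives $r\ge(\theta-1)\sqrt{2u}/(2\sqrt\theta)$.

(ii) By (\ref{in:step}), $d(Tx)\le c\,d(x)$ and $\|T^{k+1}x-T^kx\|\le c^kd(x)$.

(iii) We use the usual balancing argument for limits of Lipschitz iterations (cf.\ \cite[Chapter 1]{BenLin00}). Let $x\ne x'$ and $t=\|x-x'\|/D$. Choose $k\ge0$ with $(c/\lambda)^{k+1}<t\le(c/\lambda)^k$. Then $\lambda^kt\le c^k$ and $c^{k+1}<t^\beta$, so
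$$
   \|Rx-Rx'\|\le D\Big(\lambda^kt+\frac{2c^k}{1-c}\Big)\le\frac{3Dt^\beta}{c(1-c)}.
$$
\end{proof}


\section{Stable descent in Hilbert and Banach spaces}\label{Sect4}

\begin{theorem}\label{thm:main}
For $\kappa\in(0,1]$ the following are equivalent:

(a) $\kappa>1/\sqrt2$;

(b) every $\kappa$-nondegenerate function on a Hilbert space has the same minimizers as some smooth PL function;

(c) for every $\kappa$-nondegenerate function $f$ on a Hilbert space, there is a retraction onto $\Argmin{f}$ that is H\"older on bounded sets;

(d) every $\kappa$-nondegenerate function on a Hilbert space has a stable descent map at one of its minimizers.
\end{theorem}

Clearly (c) implies (d), and (b) implies (d) by Example \ref{ex:PL}. Theorem \ref{thm:above} below shows that (a) implies (b) and (c). Theorem \ref{thm:at} shows that (d) fails for $\kappa=1/\sqrt2$, and hence for every smaller $\kappa$.

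\subsection{Above the threshold}

\begin{theorem}\label{thm:above}
Let $f:\Hil\longrightarrow\R$ be $\kappa$-nondegenerate, with $\mu=2\kappa^2-1>0$, and let $S=\Argmin{f}$.

(i) For $\lambda=2\kappa^2$, the envelope $u_\lambda$ is a smooth PL function with $\Argmin{u_\lambda}=S$ and condition number $4/\mu^3$. Its gradient step $T$ is $2\kappa^2$-Lipschitz and satisfies
$$
   d_S(Tx)\le\sqrt{1-\mu^2}\;d_S(x),\quad\forall x\in\Hil.
$$

(ii) For every $\beta\in(0,\mu)$ there are a constant $K$, depending only on $\kappa$ and $\beta$, and a retraction $R$ onto $S$ such that, for all $x,x'\in\Hil$,
$$
   \|Rx-Rx'\|\le K\|x-x'\|^\beta\max\{d_S(x),d_S(x'),\|x-x'\|\}^{1-\beta}.
$$
\end{theorem}

\begin{proof}
Let $1<\lambda\le2\kappa^2$ and $x\notin S$. By (\ref{in:ascent}), $2u_\lambda(x)\ge\kappa^2(d_S(x)+r)^2-\lambda r^2$ for all $r>0$. The choice $r=\kappa^2d_S(x)/(\lambda-\kappa^2)$ gives
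$$
   2u_\lambda\ge\theta d_S^2,\qquad
   \theta=\frac{\lambda\kappa^2}{\lambda-\kappa^2}\ge2\kappa^2>1.
$$
For $\lambda=2\kappa^2$ we have $\theta=\lambda=1+\mu$. Then $M=\lambda/\mu$, $m=\lambda\mu^2/4$ and $\lambda-(\lambda-1)\theta=1-\mu^2$. So (i) follows from Lemmas \ref{lem:env} and \ref{lem:gain}.

For (ii) we may assume $\kappa<1$, decreasing $\kappa$ slightly if necessary. Apply Lemma \ref{lem:gain} with
$$
   c^2=\lambda-(\lambda-1)\theta=\frac{\lambda^2(1-\kappa^2)}{\lambda-\kappa^2}.
$$
The resulting exponent is
$$
   1-\frac{2\log\lambda}{\log\big((\lambda-\kappa^2)/(1-\kappa^2)\big)},
$$
which tends to $1-2(1-\kappa^2)=\mu$ as $\lambda\downarrow1$. Choose $\lambda$ so that it exceeds $\beta$.
\end{proof}

\begin{remark}
By (\ref{in:twosided}), $\tau d_S(x)=\inf_y\{f(y)-\inff+\tau\|x-y\|\}$, where $\tau=\kappa\ell$. Thus $u_\lambda$ is obtained from $f$ by two envelope operations. These are global operations, and we make no claim about the cost of evaluating them.
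\end{remark}

The same lemmas apply to Michael's paraconvex sets. A nonempty closed set $S$ is {\em $\alpha$-paraconvex} if $d_S\le\alpha r$ on $\conv(S\cap U)$ for every open ball $U$ of radius $r$. Repov\v s and Semenov \cite{RepSem08} chose retractions onto bounded $\alpha$-paraconvex sets continuously in the set, for $\alpha<1/2$ in Banach spaces and for $\alpha+\alpha^2+\alpha^3<1$ in Hilbert spaces. They asked about the remaining values $\alpha<1$.

\begin{corollary}\label{cor:para}
Let $\alpha\in[0,1)$. Every $\alpha$-paraconvex set in $\Hil$ is the range of a retraction that is H\"older on bounded sets, with exponent depending only on $\alpha$. For bounded $\alpha$-paraconvex sets, retractions can be chosen to depend continuously on the set, from the Hausdorff metric to uniform convergence on $\Hil$.
\end{corollary}

\begin{proof}
Let $x\notin S$ and $b\in\partial\varphi(x)$. Lemma \ref{lem:dist} gives $d_S(b)\le\alpha d_S(x)$, so $\|x-b\|\ge(1-\alpha)d_S(x)$. Hence Proposition \ref{pro:metric} applies to $d_S$ with $\tau=1-\alpha$. The first part of (\ref{in:ascent}) gives
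$$
   2u_2(x)\ge\sup_{r>0}\big[(d_S(x)+\tau r)^2-2r^2\big]=\frac{2}{2-\tau^2}\,d_S(x)^2.
$$
Lemma \ref{lem:gain}, with $\lambda=2$, yields the retraction $R_S=\lim T_S^k$.

Let $S'$ be another such set, at Hausdorff distance $h$ from $S$. Let $y,y'$ be the two maximizers in (\ref{eq:envelope}) at a point $x$. Adding the two strong concavity inequalities, we get
$$
   2\|y-y'\|^2\le d_S(y)^2-d_{S'}(y)^2+d_{S'}(y')^2-d_S(y')^2
   \le4h\,\big(d_S(x)+d_{S'}(x)\big).
$$
Here we used $\|y-x\|=\|T_Sx-x\|\le d_S(x)$, and likewise for $y'$. Since $\|T_Sx-T_{S'}x\|=\|y-y'\|$, the map $T_S$ depends continuously on $S$, uniformly on bounded sets. So do its iterates and, by Lemma \ref{lem:gain}(ii), so does $R_S$. For bounded $S$, precede $R_S$ by the projection onto $\ball{0}{\sup_{s\in S}\|s\|}$.
\end{proof}

\subsection{At the threshold}

We first describe a way of producing functions whose ratio is $1/\sqrt2$, with no loss in the constant.

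\begin{lemma}\label{lem:build}
Let $C$ be a closed convex set with smooth boundary in a Euclidean space $E$, and let $P$ be the projection onto $C$. Let $\Gamma$ be a nonempty compact subset of the interior of $C$, and suppose that each $x\in C$ has a unique nearest point $\Pi(x)$ in $\Gamma$. For $a>0$ put
$$
   g=d_C+d_\Gamma\circ P,\qquad f=[g-a]_+.
$$
Then:

(i) $f$ is $\sqrt2$-Lipschitz, and $f'(x;\cdot)$ exists and is sublinear for every $x$;

(ii) if $f(x)>0$, then $f'(x;v)=-1$ for some unit vector $v$;

(iii) there is a continuous retraction $R$ onto $f^{-1}(0)$ with $\|Rx-x\|\le f(x)$.
\end{lemma}

\begin{proof}
The projection $P$ is firmly nonexpansive, that is,
$$
   \|Px-Px'\|^2+\|(x-Px)-(x'-Px')\|^2\le\|x-x'\|^2.
$$
The sum of the two norms on the left bounds $|g(x)-g(x')|$. So $g$ and $f$ are $\sqrt2$-Lipschitz.

By uniqueness of nearest points, $\Pi$ is continuous on $C$, and $d_\Gamma$ is differentiable at each $x\in C\backslash\Gamma$. Its gradient there is $-\nu$, where $\nu=(\Pi(x)-x)/d_\Gamma(x)$. Near $\Gamma$ the function $f$ vanishes. At the other points there are three cases.

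If $x$ is interior to $C$, then $g=d_\Gamma$ near $x$, and $g'(x;v)=-\ip{\nu}{v}$.

If $x\notin C$, then $P$ is differentiable at $x$, because the boundary is smooth \cite{Holm73}, and $Px\notin\Gamma$. So $g$ is differentiable at $x$. It decreases at unit rate along the segment from $x$ to $Px$.

If $x$ is a boundary point with outer unit normal $\mathbf n$, then $d_C'(x;v)=[\ip{\mathbf n}{v}]_+$ and $P'(x;v)=v-[\ip{\mathbf n}{v}]_+\mathbf n$. Therefore
$$
   g'(x;v)=-\ip{\nu}{v}+\big(1+\ip{\nu}{\mathbf n}\big)[\ip{\mathbf n}{v}]_+,
$$
which is sublinear in $v$. Since $\Pi(x)\in C$, we have $\ip{\mathbf n}{\nu}\le0$, so $g'(x;\nu)=-1$.

As $f'(x;\cdot)$ is one of $0$, $g'(x;\cdot)$ and $[g'(x;\cdot)]_+$, this proves (i) and (ii). For (iii), consider the polygonal path from $x$ to $Px$ and then to $\Pi(Px)$. It has length $g(x)$, and $g$ decreases at unit rate along it. Let $Rx$ be its point at arclength $f(x)$.
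\end{proof}

Let $Q=\{-n^{-1/2},n^{-1/2}\}^n$, a subset of the unit sphere of $\R^n$. Two points of $Q$ are {\em adjacent} if they differ in exactly one coordinate. Their distance is then $2/\sqrt n$. The next proposition gives a function for which descent from the points of $Q$ must pull some adjacent pair apart.

\begin{proposition}\label{pro:cube}
Let $r\in(0,1)$ and $n\ge1$. Put $E=\R^n\times\R^Q$ and $x_q=(q,0)$ for $q\in Q$. There is a semialgebraic function $f=f_{r,n}$ on $E$, of the form in Lemma \ref{lem:build}, that vanishes at a point of norm $\sqrt2$ and has the following properties.

(i) $f(x_q)\le(1+1/n)r$ for all $q\in Q$.

(ii) Let $\epsilon\in(0,r]$, and let points $s_q\in E$ satisfy $\|s_q-x_q\|\le1/40$ and $f(s_q)\le r-\epsilon$ for all $q\in Q$. Then some adjacent $q,q'$ satisfy
$$
   \|s_q-s_{q'}\|\ge\frac{\epsilon^2}{30}-\frac1{10n}.
$$
\end{proposition}

\begin{proof}
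{\em Step 1: the function.} Let $N=2^n$ and $0<\rho<1/N$. Let $\Sigma$ be the set of probability vectors $\pi\in\R^Q$ with all $\pi_p\ge\rho$. For $\pi\in\Sigma$ put
$$
   b_\pi=\sum_{p\in Q}\pi_p\,p,\qquad
   A_\pi=2-\|b_\pi\|^2\in[1,2],\qquad
   \gamma_\pi=\big(b_\pi,(\sqrt{A_\pi\pi_p})_{p\in Q}\big).
$$
Note that $\|\gamma_\pi\|^2=2$. Define
$$
   \Gamma=\{\gamma_\pi:\pi\in\Sigma\},\qquad
   C=\Big\{(z,w)\in E:\ w_p>0\hbox{ for all }p,\ \prod_pw_p\ge\rho^N\Big\}.
$$
The set $C$ is closed and convex, with smooth boundary. Its interior contains the compact set $\Gamma$, because $\sqrt\rho>\rho$.

Let $(z,w)\in C$. Its nearest points in $\Gamma$ correspond to the maximizers over $\Sigma$ of
$$
   \pi\longmapsto\ip{b_\pi}{z}+\sum_pw_p\sqrt{A_\pi\pi_p}.
$$
Let $\bar\pi$ be the midpoint of $\pi$ and $\pi'$. Concavity of $\pi\mapsto A_\pi$ and the Cauchy--Schwarz inequality give
$$
   2\sqrt{A_{\bar\pi}\bar\pi_p}\ge\sqrt{(A_\pi+A_{\pi'})(\pi_p+\pi'_p)}
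   \ge\sqrt{A_\pi\pi_p}+\sqrt{A_{\pi'}\pi'_p}.
$$
Equality for all $p$ forces $A_\pi\pi'=A_{\pi'}\pi$, and so $\pi=\pi'$. Since all $w_p$ are positive, the maximizer is unique.

Thus Lemma \ref{lem:build} applies. We take $a=1-r$. The function $f$ is semialgebraic because $C$ and $\Gamma$ are, and it vanishes on $\Gamma$. Expanding the square shows that, for all $(z,w)\in E$,
\begin{equation}\label{eq:expand}
   \|(z,w)-\gamma_\pi\|^2=1+\sum_p\Big[\pi_p\|z-p\|^2+w_p^2-2w_p\sqrt{A_\pi\pi_p}\Big].
\end{equation}
As $\rho\to0$, this gives $d_\Gamma(x_q)\to1$. Also $d_C(x_q)\le\rho\sqrt N\to0$, so $f(x_q)\to r$. Fix $\rho$ so small that (i) holds and $d_C(x_q)\le1/40$ for all $q$.

{\em Step 2: descent from $x_q$ uses coordinates correlated with $q$.} Let $s_q$ be as in (ii), and write $Ps_q=(z^q,w^q)$. Then $\|Ps_q-x_q\|\le1/20$, so
$$
   \|z^q-q\|\le1/20,\qquad\|w^q\|\le1/20.
$$
Moreover $d_\Gamma(Ps_q)\le g(s_q)\le1-\epsilon$. Hence, for some $\pi$, the sum in (\ref{eq:expand}) at $(z^q,w^q)$ is at most $-\epsilon$. In particular $\sum_p\pi_p\|z^q-p\|^2\le2\sqrt2\,\|w^q\|<0.21$. The mean minimizes the mean square deviation, so
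$$
   A_\pi=1+\sum_p\pi_p\|b_\pi-p\|^2\le1+\sum_p\pi_p\|z^q-p\|^2<1.21.
$$
If $\ip{p}{q}\le1/4$, then $\|z^q-p\|\ge\sqrt{3/2}-1/20>1.1>\sqrt{A_\pi}$, and the $p$-th bracket in (\ref{eq:expand}) is nonnegative. The other brackets therefore add up to at most $-\epsilon$. By the Cauchy--Schwarz inequality and $2\sqrt{A_\pi}\le3$,
\begin{equation}\label{in:mass}
   \sum_{p:\,\ip{p}{q}>1/4}(w^q_p)^2\ge\frac{\epsilon^2}{9}.
\end{equation}

{\em Step 3: averaging over the cube.} This step is the argument behind Assouad's lemma in statistics \cite{Asso83}. Define $v^q\in\R^Q$ by $v^q_p=w^q_p\,[\ip{p}{q}]_+$. Then $\|v^q\|\le1/20$, and (\ref{in:mass}) gives
$$
   \sum_p(v^q_p)^2\ip{p}{q}\ge\frac{\epsilon^2}{576},\quad\forall q\in Q.
$$
Let $q^j$ be $q$ with its $j$-th sign changed, and let $\eta=\max_{q,j}\|v^q-v^{q^j}\|$. Write $\E$ for the average over $q\in Q$. Since $|p_jq_j|=1/n$,
\begin{align*}
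   \frac{\epsilon^2}{576}
   &\le\sum_{j=1}^n\E\sum_pp_jq_j(v^q_p)^2
   =\frac12\sum_{j=1}^n\E\sum_pp_jq_j\big[(v^q_p)^2-(v^{q^j}_p)^2\big]\\
   &\le\frac1{2n}\sum_{j=1}^n\E\big(\|v^q-v^{q^j}\|\,\|v^q+v^{q^j}\|\big)
   \le\frac{\eta}{20}.
\end{align*}
So $\eta\ge\epsilon^2/30$. Finally, adjacent $q,q'$ satisfy $|\ip{p}{q-q'}|=2/n$ for all $p$, whence
$$
   \|v^q-v^{q'}\|\le\|w^q-w^{q'}\|+\frac2n\|w^{q'}\|\le\|s_q-s_{q'}\|+\frac1{10n}.
$$
This proves (ii).
\end{proof}

By a {\em modulus} we mean a nondecreasing function $\omega:[0,+\infty)\longrightarrow[0,+\infty)$ with $\omega(t)\to0$ as $t\downarrow0$.

\begin{theorem}\label{thm:at}
(i) For every modulus $\omega$ there is a semialgebraic $(1/\sqrt2)$-nondegenerate function $f$ on a Euclidean space such that no retraction onto $\Argmin{f}$ has modulus of continuity $\omega$ on $\ball{0}{2}$.

(ii) There is a $(1/\sqrt2)$-nondegenerate function $F$ on $\ell_2$ that has no stable descent map at any of its minimizers. All its directional derivatives are sublinear, $\min F=0$, and there is a continuous retraction $R$ onto $\Argmin{F}$ with $\|Rx-x\|\le F(x)$.
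\end{theorem}

\begin{proof}
(i) By Lemma \ref{lem:build} and (\ref{in:sublin}), each $f_{r,n}$ is $(1/\sqrt2)$-nondegenerate. Choose $r\le1/2$ with $2r+\omega(2r)\le1/40$, and then $n$ with $\omega(2/\sqrt n)<r^2/30-1/(10n)$. Suppose that $R$ is a retraction with modulus $\omega$ on $\ball{0}{2}$. Each $x_q$ lies within $2r$ of a minimizer, so $\|Rx_q-x_q\|\le1/40$. The points $s_q=Rx_q$ then contradict Proposition \ref{pro:cube}(ii), with $\epsilon=r$.

(ii) Let $J$ be the countable set of triples $j=(t,r,n)$ with $t,r\in\{\frac12,\frac13,\dots\}$ and $n\ge1$. For such a triple let $E_j$ be the domain of $f_{r,n}$, let $o_j$ be a zero of $f_{r,n}$ of norm $\sqrt2$, and put
$$
   f_j(\xi)=t\,f_{r,n}(o_j+\xi/t).
$$
Then $f_j(0)=0$, and $f_j$ has the three properties in Lemma \ref{lem:build}. On the Hilbert sum of the spaces $E_j$, which is isometric to $\ell_2$, define
$$
   F(x)=\Big(\sum_{j\in J}f_j(x_j)^2\Big)^{1/2}.
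$$
This function is finite and $\sqrt2$-Lipschitz. By dominated convergence, the map $x\mapsto(f_j(x_j))_j\in\ell_2(J)$ has directional derivative $(f_j'(x_j;v_j))_j$.

If $F(x)=0$, then $F'(x;v)=(\sum_jf_j'(x_j;v_j)^2)^{1/2}$. This is sublinear, since each $f_j'(x_j;\cdot)$ is sublinear and nonnegative. If $F(x)>0$, then
$$
   F'(x;v)=\sum_j\frac{f_j(x_j)}{F(x)}\,f_j'(x_j;v_j),
$$
which is again sublinear. In this case let $v_j$ be $f_j(x_j)/F(x)$ times the unit vector of Lemma \ref{lem:build}(ii), with $v_j=0$ when $f_j(x_j)=0$. Then $\|v\|=1$ and $F'(x;v)=-1$. By (\ref{in:sublin}), $F$ is $(1/\sqrt2)$-nondegenerate.

Let $R$ act in each component by the retraction $R_j$ of Lemma \ref{lem:build}(iii). Then $\|Rx-x\|\le F(x)$. The map $R$ is continuous, because each $R_j$ is continuous and the bound $\|R_j\xi-\xi\|\le\sqrt2\|\xi\|$ controls the tails.

Now suppose that $T$ is a stable descent map on $\ball{\bar x}{\delta}$, with factor $\vartheta$ and modulus $\omega$. Fix $t\in\{\frac12,\frac13,\dots\}$ with $t\le\delta/8$, and then $r$ in the same set with $2tr+\omega(2tr)\le t/40$. Put $\epsilon=(1-\vartheta)r/2$. For all large $n$, the index $j=(t,r,n)$ satisfies
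$$
   \|\bar x_j\|\le\delta/2,\qquad\vartheta(1+1/n)r\le r-\epsilon.
$$
For $q\in Q$, let $X_q$ be $\bar x$ with its $j$-th component replaced by $t(x_q-o_j)$. Then
$$
   \|X_q-\bar x\|\le\delta/2+3t,\qquad F(X_q)\le(1+1/n)rt\le2rt\le t.
$$
So $X_q$ and the minimizer $RX_q$ both lie in $\ball{\bar x}{\delta}$, at most $2rt$ apart. Since $T$ fixes $RX_q$, we get $\|TX_q-X_q\|\le t/40$.

The points $s_q=o_j+(TX_q)_j/t$ therefore satisfy $\|s_q-x_q\|\le1/40$ and
$$
   f_{r,n}(s_q)\le F(TX_q)/t\le\vartheta F(X_q)/t\le r-\epsilon.
$$
Proposition \ref{pro:cube}(ii) gives
$$
   \omega\Big(\frac{2t}{\sqrt n}\Big)\ge t\Big(\frac{\epsilon^2}{30}-\frac1{10n}\Big)
$$
for all large $n$. This is impossible.
\end{proof}

The proof of Theorem \ref{thm:main} is now complete.

\subsection{The H\"older exponent}

\begin{proposition}\label{pro:helix}
Let $\kappa\in(0,1)$ and $h=\frac12\log_2(2+2\kappa)\in(\frac12,1)$. There is a $\kappa$-nondegenerate function on $\ell_2$ such that no retraction onto its solution set is H\"older with exponent $\beta>h$ near any minimizer.
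\end{proposition}

\begin{proof}
By Schoenberg's theorem \cite{Scho37}, there is $\zeta:\R\longrightarrow\ell_2$ with $\|\zeta(t)-\zeta(s)\|=|t-s|^h$. The set $S=\zeta(\R)$ is closed. Suppose that a retraction $R$ is H\"older with exponent $\beta>h$ near a point of $S$. On a short segment with distinct ends in $S$, the real function $\zeta^{-1}\circ R$ is then H\"older with exponent $\beta/h>1$. So it is constant, which is absurd. It remains to show that $d=d_S$ is $\kappa$-nondegenerate.

Let $x=\zeta(t_0)$, and put $e_s=(\zeta(s)-x)/|s-t_0|^h$ for $s\ne t_0$. For fixed $a\in\R$,
$$
   2\ip{\zeta(s)-x}{\zeta(a)-x}=|s-t_0|^{2h}+|a-t_0|^{2h}-|s-a|^{2h}=O(|s-t_0|)
$$
as $s\to t_0$. Hence the unit vectors $e_s$ tend weakly to $0$. We also have $\|x+tv-\zeta(s)\|^2\ge t^2(\|v\|^2-\ip{v}{e_s}^2)$, and only points of $S$ within $2t\|v\|$ of $x$ matter for $d(x+tv)$. So $d'(x;v)=\|v\|$, and $d$ is q.d.\ on $S$.

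Next let $p=2h$, and let $Z,Z'$ be independent copies of a real random variable with finitely many values. We need the known inequality (cf.\ \cite{WelWil75})
\begin{equation}\label{in:interp}
   \E|Z-\E Z|^p\le2^{1-p}\,\E|Z-Z'|^p.
\end{equation}
To prove it, consider the operator that sends $G(z,z')$ to $\frac12\E[G(z,Z')-G(Z',z)]$. Its norm on $L^1$ is at most $1$. Its norm on $L^2$ is at most $2^{-1/2}$, since its adjoint sends $k(z)$ to $\frac12(k(z)-k(z'))$. Apply the Riesz--Thorin theorem and take $G=z-z'$.

Let $b=\E\zeta(Z)$ and $V=\E\|\zeta(Z)-b\|^2=\frac12\E|Z-Z'|^p$. By (\ref{in:interp}),
$$
   d(b)^2\le\|b-\zeta(\E Z)\|^2=\E|Z-\E Z|^p-V\le\chi V,\qquad\chi=2^{2-p}-1.
$$
For any $x$ we have $V=\E\|\zeta(Z)-x\|^2-\|x-b\|^2$. By the inclusion in Lemma \ref{lem:dist}, it follows that every $x\notin S$ and $b\in\partial\varphi(x)$ satisfy
$$
   d(b)^2\le\chi\big(d(x)^2-\|x-b\|^2\big).
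$$
Put $\sigma=\|x-b\|/d(x)\le1$. Since $d(b)\ge(1-\sigma)d(x)$, we get $(1-\sigma)^2\le\chi(1-\sigma^2)$. Thus
$$
   \sigma\ge\frac{1-\chi}{1+\chi}=2^{p-1}-1=\kappa.
$$
By Lemma \ref{lem:dist}, $d$ is q.d.\ at $x$ and (\ref{in:nondeg}) holds with $\ell=1$.
\end{proof}

\begin{remark}
For $1/\sqrt2<\kappa<1$, the supremum of the exponents that can be guaranteed in Theorem \ref{thm:main}(c) thus lies between $2\kappa^2-1$ and $\frac12\log_2(2+2\kappa)$. Its distance from $1$ has exact order $1-\kappa$ as $\kappa\to1$. We do not know its precise value.
\end{remark}

\subsection{Uniformly convex spaces}

A threshold below $1$ exists in every uniformly convex space. Let $\delta_\X$ be the modulus of convexity. Thus $e,v\in\B$ and $\|e+v\|>2(1-\delta_\X(\epsilon))$ imply $\|e-v\|<\epsilon$.

\begin{theorem}\label{thm:uc}
Let $\X$ be a uniformly convex Banach space, and let $f:\X\longrightarrow\R$ be $\kappa$-nondegenerate, with $\kappa>1-\delta_\X(\epsilon)$ for some $\epsilon\in(0,1)$. Then there is a retraction onto $\Argmin{f}$ that is uniformly continuous on every sublevel set of $f$.
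\end{theorem}

\begin{proof}
Let $S=\Argmin{f}$ and $d=d_S$. Choose $\eta>0$ with $\kappa-\eta>1-\delta_\X(\epsilon)$ and $c=\epsilon+5\eta<1$. For $x\notin S$ define
$$
   a_x(v)=d\big(x+d(x)v\big)/d(x)\in[0,2],\quad v\in\B.
$$
By (\ref{in:ascent}), $\sup a_x\ge2\kappa$. Let $\hat a_x$ be the least upper semicontinuous concave majorant of $a_x$ on $\B$. Since $\X$ is reflexive and strictly convex, $\hat a_x-\eta^2\|\cdot\|^2$ has a unique maximizer $v_x\in\B$. Put $Tx=x-d(x)v_x$ for $x\notin S$, and $Tx=x$ on $S$.

We first show that $d(Tx)\le c\,d(x)$. Choose $s\in S$ with $\|x-s\|\le(1+\eta)d(x)$, and let $e=(x-s)/\|x-s\|$. Since $\hat a_x(v_x)\ge\sup a_x-\eta^2$, the point $v_x$ is a limit of convex combinations $\sum t_iv_i$ of points of $\B$ with $\sum t_ia_x(v_i)\ge\sup a_x-2\eta^2$. The indices with $a_x(v_i)<\sup a_x-\eta$ have total weight at most $2\eta$. For the others,
$$
   \|e+v_i\|\ge a_x(v_i)-\eta\ge2(\kappa-\eta),
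$$
so $\|e-v_i\|<\epsilon$. Hence $\|e-v_x\|\le\epsilon+4\eta$, and $\|Tx-s\|\le c\,d(x)$.

Next, for $x,x'\notin S$ we have $|a_x-a_{x'}|\le4\|x-x'\|/d(x)$ on $\B$, and the same bound holds for the majorants. Comparing the values at $v_x$, at $v_{x'}$ and at their midpoint gives
$$
   \frac{\|v_x\|^2+\|v_{x'}\|^2}{2}-\Big\|\frac{v_x+v_{x'}}{2}\Big\|^2
   \le\frac{4\|x-x'\|}{\eta^2d(x)}.
$$
The square of the norm is uniformly convex on $\B$ (see \cite{Zali02}). So $T$ is uniformly continuous on each set $\{r\le d\le r'\}$ with $0<r<r'$. As $\|Tx-x\|\le d(x)$, it is uniformly continuous on $\{d\le r'\}$. This set is invariant under $T$, and the iterates converge uniformly on it. Their limit is the required retraction, by (\ref{in:twosided}).
\end{proof}

The bound on $\kappa$ in Theorem \ref{thm:uc} is not sharp in general: in a Hilbert space it reads $\kappa>\sqrt3/2$. The exact threshold in $\ell_p$, for $1<p<\infty$ and $p\ne2$, is not determined here.

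\begin{thebibliography}{99}

\bibitem{Aspl69} E. Asplund, {\em \v Ceby\v sev sets in Hilbert space}, Trans. Amer. Math. Soc. {\bf 144} (1969), 235--240.

\bibitem{Asso83} P. Assouad, {\em Deux remarques sur l'estimation}, C. R. Acad. Sci. Paris S\'er. I Math. {\bf 296} (1983), 1021--1024.

\bibitem{BenLin00} Y. Benyamini and J. Lindenstrauss, {\em Geometric nonlinear functional analysis, Vol. 1}, Amer. Math. Soc., Providence, 2000.

\bibitem{BurFer93} J. V. Burke and M. C. Ferris, {\em Weak sharp minima in mathematical programming}, SIAM J. Control Optim. {\bf 31} (1993), 1340--1359.

\bibitem{ChCoLi09} F. Chazal, D. Cohen-Steiner and A. Lieutier, {\em A sampling theory for compact sets in Euclidean space}, Discrete Comput. Geom. {\bf 41} (2009), 461--479.

\bibitem{DemRub95} V. F. Demyanov and A. M. Rubinov, {\em Constructive nonsmooth analysis}, Peter Lang, Frankfurt am Main, 1995.

\bibitem{Holm73} R. B. Holmes, {\em Smoothness of certain metric projections on Hilbert space}, Trans. Amer. Math. Soc. {\bf 184} (1973), 87--100.

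\bibitem{LasLio86} J.-M. Lasry and P.-L. Lions, {\em A remark on regularization in Hilbert spaces}, Israel J. Math. {\bf 55} (1986), 257--266.

\bibitem{Male05} O. Maleva, {\em Components of level sets of uniform co-Lipschitz functions on the plane}, Proc. Amer. Math. Soc. {\bf 133} (2005), 841--850.

\bibitem{Mich59} E. Michael, {\em Paraconvex sets}, Math. Scand. {\bf 7} (1959), 372--376.

\bibitem{NgZhe03} K. F. Ng and X. Y. Zheng, {\em Global weak sharp minima on Banach spaces}, SIAM J. Control Optim. {\bf 41} (2003), 1868--1885.

\bibitem{Poly63} B. T. Polyak, {\em Gradient methods for minimizing functionals}, Zh. Vychisl. Mat. Mat. Fiz. {\bf 3} (1963), 643--653.

\bibitem{RebBou23} Q. Rebjock and N. Boumal, {\em Fast convergence to non-isolated minima: four equivalent conditions for ${\rm C}^2$ functions}, arXiv:2303.00096.

\bibitem{RepSem08} D. Repov\v s and P. V. Semenov, {\em On continuous choice of retractions onto nonconvex subsets}, arXiv:0810.3895.

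\bibitem{RonXu12} X. Rong and S. Xu, {\em Stability of $e^\epsilon$-Lipschitz and co-Lipschitz maps in Gromov--Hausdorff topology}, Adv. Math. {\bf 231} (2012), 774--797.

\bibitem{Scho37} I. J. Schoenberg, {\em On certain metric spaces arising from Euclidean spaces by a change of metric and their imbedding in Hilbert space}, Ann. of Math. {\bf 38} (1937), 787--793.

\bibitem{Uder13} A. Uderzo, {\em Some dual conditions for global weak sharp minimality of nonconvex functions}, arXiv preprint, January 2013.

\bibitem{Vlas73} L. P. Vlasov, {\em Approximative properties of sets in normed linear spaces}, Russian Math. Surveys {\bf 28} (1973), no. 6, 1--66.

\bibitem{WelWil75} J. H. Wells and L. R. Williams, {\em Embeddings and extensions in analysis}, Springer, New York, 1975.

\bibitem{Xu12} S. Xu, {\em Homotopy lifting property of an $e^\epsilon$-Lipschitz and co-Lipschitz map}, arXiv:1211.5919.

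\bibitem{Zali02} C. Z\u alinescu, {\em Convex analysis in general vector spaces}, World Scientific, River Edge, 2002.

\end{thebibliography}

\end{document}
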